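# Limits of data-driven control via Petersen's lemma: noise can rule out every continuous tame feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the design of Bisoffi, De Persis and Tesi for global stabilization of polynomial systems from data can be improved by searching over functions richer than polynomials. We allow all *tame* functions, namely those definable in an o-minimal structure. They include semialgebraic functions, exponentials, logarithms and the usual feedforward neural networks. We give a cubic system with three states and one input, modelled with all monomials of degree one to three, that behaves as follows under a rank condition on the data. With ideal data, their sum-of-squares program is feasible. With any noise bound that the disturbance satisfies strictly, however small, no continuous tame static feedback globally stabilizes all systems consistent with the data. Yet, for small noise, a real-analytic static feedback with an oscillating gain does so, and a smooth Lyapunov function certifies it through the same inequality from Petersen's lemma. For general polynomial systems and a strict noise bound, we also show that a tame common Lyapunov function forces closed-loop transients to be linearly bounded in the initial state. This excludes such global certificates for the controlled van der Pol and Duffing oscillators.

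## 1 Introduction

### Motivation and tame functions

A controller designed from noisy data has to stabilize every system that the data fail to exclude. Bisoffi, De Persis and Tesi [4] describe these systems by a matrix ellipsoid and remove the uncertainty from the Lyapunov inequality with Petersen's lemma [15]. For linear systems, their condition is necessary and sufficient for quadratic stabilization. For polynomial systems, they apply the lemma at each state and obtain a sufficient condition on a polynomial controller, Lyapunov function and multiplier.

It is natural to try to close this gap with richer functions. Rational controllers [7,12] and neural networks [11] have already been used in data-driven design. Rational functions are tame, and so are networks with the standard activations. More generally, any finite expression in arithmetic operations, roots, maxima, exponentials and logarithms is tame. The function $\sin\log s$ is not.

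We show that no class of continuous tame controllers closes the gap. In our example the inequality of [4] is solvable, while every such controller fails on some consistent system.

### Contributions

Contributions (C1)–(C3) concern one cubic system, with all monomials of degree one to three as regressors and data of full rank.

*(C1)* With ideal data, the sum-of-squares program of [4] is feasible.

*(C2)* If the noise bound holds strictly, no continuous tame static feedback globally stabilizes all consistent systems. This holds even if each system may have its own Lyapunov function. Moreover, no common control Lyapunov function is tame.

*(C3)* If the noise is small, the inequalities of [4] are solved by an analytic controller, a smooth Lyapunov function and a quadratic multiplier. The tolerable noise is thus zero for continuous tame controllers and positive for analytic ones.

*(C4)* For any polynomial system and a strict noise bound, a tame common Lyapunov function bounds the time integral of the regressors by a multiple of the initial norm. As a consequence, it cannot exist for a chain of two or more integrators if the regressor contains the states and a nonlinear monomial.

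### Relations with the literature

*(C1)–(C2)* Huang et al. [12] show that the conditions of [10] are conservative, and they eliminate the multiplier from the pointwise test. Their notion of informativity allows any continuous controller but retains a polynomial Lyapunov function, so it is subject to (C2). Zaker et al. [22] observe that a superfluous input monomial can deprive a consistent system of control authority. Shakouri et al. [18] give sets of discrete-time linear systems that no static feedback stabilizes. In our example, by contrast, a static stabilizer exists.

Stable polynomial vector fields can lack polynomial or analytic Lyapunov functions [2,3,14,23]. Those results concern the certificate for one known vector field, and a tame certificate is available in [3,14]. Our obstruction concerns the controller, covers every o-minimal structure, and disappears with ideal data.

The closest idea we know is due to Rosier [16] and to Sepulchre and Aeyels [17]. They show that a stabilizable homogeneous system may have no homogeneous stabilizer; the obstruction in [17] is an outward invariant ray. A tame controller need not be homogeneous and may have arbitrary growth and arbitrarily thin boundary layers. We therefore use the uncertainty to build an escape route adapted to the controller, and conclude with an elementary case of Ważewski's method [20].

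*(C3)* Moving a gain periodically to get past an obstruction goes back to the time-varying feedback of Sontag and Sussmann [19]. Here the logarithm of a norm of the state replaces time, so the feedback is static. The last step is a domination argument in the manner of Coron and Praly [5].

*(C4)* Finite length under an angle condition is a known consequence of the Łojasiewicz and Kurdyka inequalities [1,13]. We borrow from D'Acunto and Kurdyka [6] the comparison with a curve of points of smallest gradient, which bounds length inside a given ball. The additional step is to bound the radius of that ball linearly in the initial state.

### Structure

Section 2 collects the preliminaries. Section 3 proves (C1)–(C3), and Section 4 proves (C4). Section 5 discusses their scope. A lemma on tame limits is proved in the appendix.

## 2 Preliminaries and problem setting

### 2.1 Notation and tame functions

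The Euclidean, induced and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. The coordinate vectors are $e_i$, and gradients are columns. A controller *globally stabilizes* a system if the origin is stable and all maximal closed-loop solutions converge to it.

An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^q$ that contains the semialgebraic sets and is closed under finite unions, complements, products and coordinate projections. In addition, its subsets of $\mathbb R$ must be finite unions of points and intervals. A set, or a function identified with its graph, is *tame* if it belongs to some such structure. By [21], one structure contains the exponential, and hence all finite feedforward networks with ReLU, sigmoid, tanh or softplus activations.

Within each proof we fix one structure. Everything defined from its members by a first-order formula, such as derivatives and limits, belongs to it too. We use the following standard properties.

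**Fact 1** ([8, Chs. 3, 6, 7]).

(a) *Monotonicity.* The domain of a tame function of one variable splits into finitely many points and open intervals. On each interval the function is $C^1$ and either constant or strictly monotone.

(b) *Cell decomposition.* Given finitely many tame sets and functions on $\mathbb R^{q+1}$, there is a finite partition of $\mathbb R^q$ into tame cells, and there are continuous tame functions $g_1<\dots<g_l$ on each cell, with the following properties. Each of their graphs, and each band between, above or below the graphs, is contained in or disjoint from each given set. Each given function is $C^1$ on the pieces in its domain. Cells that are not open are nowhere dense.

(c) *Choice.* A tame family of nonempty sets has a tame selection.

The next lemma says that a bounded tame function settles down together with its derivatives.

**Lemma 1.** Let $\mathcal U\subset\mathbb R^2$ be an open box. Let $Y$ be a bounded tame function whose domain contains, for each $p\in\mathcal U$, points $(p,s)$ with arbitrarily large $s$. Then there are an open box $\mathcal U'\subset\mathcal U$, a number $s_0$ and $Y_\infty\in C^1(\mathcal U')$ such that $Y$ is defined and $C^1$ on $\mathcal U'\times(s_0,\infty)$ and, uniformly on $\mathcal U'$ as $s\to\infty$,
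$$
Y\to Y_\infty,\qquad \nabla_pY\to\nabla Y_\infty,\qquad s\,\partial_sY\to0 .
$$

### 2.2 Problem formulation

We adopt the setting of [4, §5]. The system is
$$
\dot x=\Theta_\star\Phi(x,u)+d,\qquad \Phi(x,u):=\begin{bmatrix}Z(x)\\ W(x)u\end{bmatrix},\tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The vector $Z$ of nonconstant monomials and the matrix $W$ of monomials are known. The coefficient matrix $\Theta_\star=[A_\star\ B_\star]$ is unknown.

Samples of $\Phi$, $\dot x$ and $d$ from an experiment form the columns of $\Phi_0$, $X_1$ and $D_0$, so that $X_1=\Theta_\star\Phi_0+D_0$. About $D_0$, the designer knows only that $D_0D_0^\top\preceq\Delta\Delta^\top$ for a given $\Delta$. The systems *consistent with data* are those in
$$
\mathcal C:=\{\Theta:\ (X_1-\Theta\Phi_0)(X_1-\Theta\Phi_0)^\top\preceq\Delta\Delta^\top\}.
$$
The goal is a static feedback $u=k(x)$ that globally stabilizes $\dot x=\Theta\Phi(x,u)$ for every $\Theta\in\mathcal C$.

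**Assumption 1.** The matrix $\Phi_0$ has full row rank.

Under this assumption, set $\mathbf A:=\Phi_0\Phi_0^\top$, $\Theta_{\rm c}:=X_1\Phi_0^\top\mathbf A^{-1}$ and
$$
\mathbf Q:=\Delta\Delta^\top-(X_1-\Theta_{\rm c}\Phi_0)(X_1-\Theta_{\rm c}\Phi_0)^\top .
$$

**Fact 2** ([4, Lemma 3]). Under Assumption 1, $\mathbf Q\succeq0$ and
$$
\mathcal C=\{\Theta_{\rm c}+\mathbf Q^{1/2}\Upsilon\mathbf A^{-1/2}:\|\Upsilon\|\le1\}.
$$

We measure the noise by the radius $\rho:=\|\mathbf Q^{1/2}\|\,\|\mathbf A^{-1/2}\|$ of this ellipsoid. It satisfies $\rho\le\|\Delta\|\,\|\mathbf A^{-1/2}\|$.

After a Schur complement, the conditions of [4, Prop. 2] read
$$
\begin{gathered}
V\ge\ell_1,\qquad\lambda>0,\\
\nabla V^\top\Theta_{\rm c}\Phi+\frac1\lambda|\mathbf A^{-1/2}\Phi|^2+\frac\lambda4|\mathbf Q^{1/2}\nabla V|^2\le-\ell_2
\end{gathered}\tag{2}
$$
for all $x$. Here $\Phi=\Phi(x,k(x))$, $V(0)=0$ and $k(0)=0$. The polynomials $\ell_1,\ell_2$ are positive definite, and $\ell_1$ is radially unbounded. By Fact 2 and Young's inequality, (2) gives $\nabla V^\top\Theta\Phi\le-\ell_2$ for all $\Theta\in\mathcal C$. This implication does not need $V,k,\lambda$ to be polynomials, although they are in [4].

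The program of [4, Thm. 3] asks that $V-\ell_1$ and $\lambda-\epsilon_\lambda$ be sums of squares, for some $\epsilon_\lambda>0$, and that
$$
\begin{aligned}
&-(\ell_2+\nabla V^\top\Theta_{\rm c}\Phi)\,y_0^2-2y_0\,y^\top\mathbf A^{-1/2}\Phi\\
&\qquad-2\lambda y_0\,\bar y^\top\mathbf Q^{1/2}\nabla V+\lambda|y|^2+4\lambda|\bar y|^2
\end{aligned}\tag{3}
$$
be a sum of squares in $(x,y_0,y,\bar y)$.

### 2.3 Properties of the set $\mathcal C$ under noise

The data are *ideal* if $\Delta=0$. Under Assumption 1, this gives $\mathbf Q=0$ and $\Theta_{\rm c}=\Theta_\star$. For noisy data we ask that the bound have some slack, as it does whenever a valid bound is increased by a positive multiple of $I$.

**Assumption 2.** $D_0D_0^\top\prec\Delta\Delta^\top$.

Write $\mathcal B_\varepsilon:=\{\Theta:\|\Theta-\Theta_\star\|\le\varepsilon\}$.

**Lemma 2.** Under Assumption 2, $\mathcal B_\varepsilon\subset\mathcal C$ for some $\varepsilon>0$. If vectors $\zeta,\Phi$ satisfy $\zeta^\top\Theta\Phi<0$ for all $\Theta\in\mathcal C$, then
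$$
\zeta^\top\Theta_\star\Phi+\varepsilon|\zeta|\,|\Phi|<0.\tag{4}
$$

*Proof.* The inequality defining $\mathcal C$ is strict at $\Theta_\star$, so it holds nearby. The left side of (4) is the maximum of $\zeta^\top\Theta\Phi$ over $\mathcal B_\varepsilon$. $\square$

A *common control Lyapunov function* is a positive definite, radially unbounded $C^1$ function $V$ such that each $x\ne0$ admits a $u$ with $\nabla V(x)^\top\Theta\Phi(x,u)<0$ for all $\Theta\in\mathcal C$. If $u=k(x)$ works, we call $V$ a *common Lyapunov function* for $k$.

## 3 Data-driven control of a cubic system

Consider the following perturbation of the triple integrator:
$$
\dot x=f(x)+e_3u+d,\qquad
f(x):=\begin{bmatrix}x_1^3+(1+x_3^2)x_2\\ x_1^2x_2+(1+x_3^2)x_3\\ 0\end{bmatrix}.\tag{5}
$$
Throughout this section, $Z$ lists the 19 monomials of degree one to three, and $W=1$. Our main result is the next one.

**Theorem 1.** Consider data from (5) that satisfy Assumption 1.

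(i) If the data are ideal, the sum-of-squares program of [4, Thm. 3] is feasible for suitable $\ell_1,\ell_2,\epsilon_\lambda$.

(ii) If Assumption 2 holds, no continuous tame $k:\mathbb R^3\to\mathbb R$ globally stabilizes all systems in $\mathcal C$. Moreover, no common control Lyapunov function is tame.

(iii) There are $\rho_0>0$, a real-analytic $k$ and a $C^\infty$ function $V$, all independent of the data, with the following property. Whenever $\rho\le\rho_0$, conditions (2) hold with polynomials $\lambda,\ell_1,\ell_2$, and the origin is globally exponentially stable for every $\Theta\in\mathcal C$.

The mechanism can be seen on the plane $x_3=0$. There, the cubic part of $f$ equals $x_1^2x$ and points radially outward. Stabilization requires crossing this plane in both directions, so $k$ must vanish on it arbitrarily far from the origin. For a tame controller these zeros approach fixed directions, and a small change of coefficients turns one of them into an escape route. The controller in (iii) keeps its zeros moving sideways at every scale.

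We prove the three parts in turn.

### 3.1 Ideal data

*Proof of Theorem 1(i).* We use backstepping. Put $\omega:=1+x_3^2$, $\Gamma:=1+x_1^2+2x_1^8$ and
$$
\xi_1:=x_1,\qquad \xi_2:=x_2+x_1+x_1^3,\qquad \xi_3:=x_3+(1+3x_1^2)x_2+x_1+\Gamma\xi_2 .
$$
The map $x\mapsto\xi$ fixes the origin and has a polynomial inverse. With the polynomial controller $k:=-\nabla\xi_3^\top f-\xi_3-\omega\xi_2$, we get
$$
\begin{aligned}
\dot\xi_1&=\omega(\xi_2-\xi_1)-x_3^2x_1^3,\\
\dot\xi_2&=x_1^2\xi_2+2x_1^5+\omega(\xi_3-\xi_1-\Gamma\xi_2),\\
\dot\xi_3&=-\xi_3-\omega\xi_2 .
\end{aligned}
$$
Hence $V:=|\xi|^2$ satisfies $-\dot V=|\xi|^2+\Sigma$, with the sum of squares
$$
\Sigma:=(x_1-2x_1^4\xi_2)^2+\xi_2^2+\xi_3^2+2x_3^2(x_1^2+x_1^4+\Gamma\xi_2^2).
$$

The vector $\mathbf A^{-1/2}\Phi(x,k(x))$ is polynomial in $\xi$ and vanishes at $\xi=0$. It therefore equals $P\xi$ for a polynomial matrix $P$. Take $\ell_1:=V$, $\ell_2:=V/2$, $\lambda:=1+2\|P\|_{\rm F}^2$ and $\epsilon_\lambda:=1$. Since $\mathbf Q=0$, expression (3) equals
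$$
\Sigma y_0^2+\tfrac12|y_0\xi-2P^\top y|^2+|y|^2+2\big(\|P\|_{\rm F}^2|y|^2-|P^\top y|^2\big)+4\lambda|\bar y|^2 .
$$
The term in parentheses is a sum of squares by Lagrange's identity, applied to each column of $P$. $\square$

### 3.2 Noisy data and tame controllers

Part (ii) follows from a stronger statement, which also excludes driving all solutions into a common ball.

**Proposition 1.** Let $k$ be continuous and tame on $\{x\in\mathbb R^3:|x|>R_0\}$, where $R_0\ge0$. For all $\varepsilon>0$ and $R>R_0$, there is $\Theta\in\mathcal B_\varepsilon$ such that $\dot x=\Theta\Phi(x,k(x))$ has a forward maximal solution that stays in $\{|x|\ge R\}$.

*Proof.* Suppose that no $\Theta\in\mathcal B_\varepsilon$ has such a solution. Set $M:=\max\{1,\sqrt{8/\varepsilon}\}$. Fix $\nu\in(0,1]$ with $\nu^2M\le1/4$, small enough that the systems in Steps 1 and 3 lie in $\mathcal B_\varepsilon$. As those steps show, this choice depends only on $\varepsilon$.

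*Step 1: the controller takes prescribed values far from the origin.* We claim that, for $(w,\beta)\in(-\nu,\nu)^2$, the set
$$
S_{w,\beta}:=\{x:\ |x|\ge R,\ x_3=wx_1,\ k(x)=(w+\beta)x_1^3\}
$$
is unbounded.

In the coordinates $\xi:=(x_1,x_2,x_3-wx_1)$, consider the system
$$
\dot\xi=f(\xi)+e_3\big(u-(w+\beta)\xi_1^3\big).
$$
Its coefficients in the coordinates $x$ are continuous in $(w,\beta)$ and equal $\Theta_\star$ at $(0,0)$. It thus lies in $\mathcal B_\varepsilon$ for small $\nu$.

If $S_{w,\beta}$ is bounded, then for some $R'\ge R$ the closed-loop derivative $\dot\xi_3$ has no zero on the connected set $\{\xi_3=0,\ \xi_1^2+\xi_2^2\ge R'^2\}$. Let $\sigma\in\{-1,1\}$ be its sign there, and take a maximal solution from $\xi(0)=\sigma(0,R',1)$. Since
$$
\sigma\dot\xi_2=\xi_1^2\,\sigma\xi_2+(1+\xi_3^2)\,\sigma\xi_3,
$$
we have $\sigma\xi_2\ge R'$ as long as $\sigma\xi_3\ge0$. At a first zero of $\xi_3$ we would have $\sigma\dot\xi_3\le0$, against the choice of $\sigma$. So $|x|\ge R'$ along the whole solution, a contradiction.

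*Step 2: these points avoid the direction $e_2$.* We claim that
$$
|x_2|\le M\max\{1,|x_1|\}\quad\text{on }S_{w,\beta}.\tag{6}
$$
Suppose that $x\in S_{w,\beta}$ violates (6). As $|x_3|\le|x_1|$, each of the six monomials in $f(x)$ is at most $|x_2|^3/M^2$ in modulus, and $|k(x)|\le2|x_2|^3/M^2$. Thus $v:=f(x)+e_3k(x)$ satisfies $|v|\le\varepsilon|x_2|^3$. Subtract the constant vector $v/x_2^3$ from the column of $\Theta_\star$ that multiplies the cube of the second state. The resulting system lies in $\mathcal B_\varepsilon$ and has $x$ as a closed-loop equilibrium, a contradiction.

By (6), either $x_1$ or $-x_1$ is unbounded above on $S_{w,\beta}$. By Fact 1(b), one of these alternatives holds on an open box of parameters. We may assume it is the first. Indeed, $f$ is odd, so the symmetry $(x,u)\mapsto(-x,-u)$ preserves $\mathcal B_\varepsilon$ and replaces $S_{w,\beta}$ by $-S_{w,\beta}$.

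Fact 1(c) now gives a tame function $Y$, with $|Y|\le M$, such that
$$
k\big(s,\ sY(w,\beta,s),\ sw\big)=(w+\beta)s^3.\tag{7}
$$
For each $(w,\beta)$ in the box, it is defined for arbitrarily large $s$. Apply Lemma 1, fix $(w_0,\beta_0)\in\mathcal U'$, and put $y_0:=Y_\infty(w_0,\beta_0)$. Choose $b\in[-\nu,\nu]$ such that
$$
\gamma:=b-\partial_wY_\infty(w_0,\beta_0)\ne0 .
$$
Set $\gamma':=\partial_\beta Y_\infty(w_0,\beta_0)$ and $c:=(2+|\gamma'|)/|\gamma|$. Finally, choose $\mu\in(0,\nu]$ with
$$
\mu(1+|\gamma|c)\le|\gamma|/2.\tag{8}
$$

*Step 3: a system adapted to the controller.* For $x_1>0$, write $x=s(1,y,w)$ and $p:=(y,w)$. Put $p_0:=(y_0,w_0)$ and $\hat\beta:=k(x)/s^3-w$. For an affine map $\Pi:\mathbb R^2\to\mathbb R^2$, consider
$$
\dot x=f(x)+x_1^3\begin{bmatrix}0\\ \Pi(x_2/x_1,\,x_3/x_1)\end{bmatrix}+\begin{bmatrix}0\\ b\\ 1\end{bmatrix}u.\tag{9}
$$
The added drift is a cubic form. In closed loop, direct differentiation gives
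$$
\begin{aligned}
s^{-3}\dot s&=1+w^2y+s^{-2}y,\\
s^{-2}\dot p&=\hat\beta\begin{bmatrix}b\\1\end{bmatrix}+G(p)+\Pi(p)+s^{-2}\begin{bmatrix}w-y^2\\-wy\end{bmatrix},
\end{aligned}\tag{10}
$$
where $G(p):=(w^3-w^2y^2+bw,\ -w^3y)$. For a sign $\sigma\in\{-1,1\}$ to be chosen below, take
$$
\Pi(p):=-\beta_0\begin{bmatrix}b\\1\end{bmatrix}-G(p_0)-DG(p_0)(p-p_0)+\sigma\mu(p-p_0).
$$
Every term of $G(p_0)$ and of the Jacobian $DG(p_0)$ has a factor $w_0$ or $b$, and $|y_0|\le M$. The coefficients of $\Pi$ are therefore bounded by $\nu$ times a constant depending only on $M$. So (9) lies in $\mathcal B_\varepsilon$ for small $\nu$. Near $p_0$, we obtain
$$
s^{-2}\dot p=(\hat\beta-\beta_0)\begin{bmatrix}b\\1\end{bmatrix}+\sigma\mu(p-p_0)+O\big(|p-p_0|^2+s^{-2}\big),\tag{11}
$$
with a remainder that does not involve $k$.

*Step 4: a tube that leads to infinity.* For $\delta>0$, define
$$
h_0:=y-y_0-b(w-w_0),\qquad h_\pm:=y-Y(w,\beta_0\pm\delta,s).
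$$
We work in the region
$$
s\ge s_1,\qquad |w-w_0|\le c\delta,\qquad|h_0|\le\delta,\tag{12}
$$
where $|p-p_0|=O(\delta)$. We first take $\delta$ small and then $s_1\ge R$ large. Below, $o(\delta)$ denotes a term that these choices make smaller than any prescribed multiple of $\delta$, uniformly on (12) and for both values of $\sigma$.

Let $\mathcal T$ be the part of (12) where $h_+h_-\le0$. By Lemma 1,
$$
h_\pm=h_0+\gamma(w-w_0)\mp\gamma'\delta+o(\delta).
$$
When $|w-w_0|=c\delta$, both $h_+$ and $h_-$ thus have the strict sign of $\gamma(w-w_0)$. So the bound on $w$ is never active on $\mathcal T$. Also, $h_+$ changes sign along the segment $h_0=0$, so each section of $\mathcal T$ with fixed $s\ge s_1$ is nonempty.

We next compute the derivatives of these functions. In $\dot h_0$, the term of (11) that contains the controller cancels, and
$$
s^{-2}\dot h_0=\sigma\mu h_0+o(\delta).\tag{13}
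$$
Where $h_\pm=0$, equation (7) gives $\hat\beta=\beta_0\pm\delta$. Since $\dot h_\pm=\dot y-\partial_wY\,\dot w-\partial_sY\,\dot s$, Lemma 1 with (10) and (11) yields there
$$
s^{-2}\dot h_\pm=\pm\gamma\delta+\sigma\mu\big(h_0+\gamma(w-w_0)\big)+o(\delta).
$$
By (8), it follows that
$$
\pm\gamma\,\dot h_\pm>0\quad\text{wherever }h_\pm=0.\tag{14}
$$

The difference $h_--h_+$ never vanishes, since otherwise (7) would assign two values to $k$ at one point. It is continuous on a connected region and independent of $\sigma$. We may therefore choose $\sigma$ as the constant sign of $\gamma(h_--h_+)$. The lateral boundary of $\mathcal T$ is then given by the four constraints
$$
\sigma\gamma h_+\le0,\qquad-\sigma\gamma h_-\le0,\qquad h_0-\delta\le0,\qquad-h_0-\delta\le0 .
$$
Whenever one of them, say $g\le0$, is active at a point of $\mathcal T$, (13) and (14) give $\sigma\dot g>0$.

Finally, (10) and $|w_0^2y_0|\le1/4$ give $\dot s\ge s^3/2$ on $\mathcal T$, so we can use $s$ as the independent variable. If $\sigma=-1$, every solution that starts in $\mathcal T$ remains there as $s\to\infty$.

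If $\sigma=1$, solutions remain in $\mathcal T$ as $s$ decreases to $s_1$. For each integer $j>s_1$, a solution through the section $s=j$ thus lies in $\mathcal T$ on $[s_1,j]$. On bounded intervals of $s$, these solutions are uniformly bounded and equicontinuous. The Arzelà–Ascoli theorem and a diagonal argument give a solution in $\mathcal T$ on $[s_1,\infty)$.

In both cases, (9) has a closed-loop solution that stays in $\{|x|\ge R\}$ and escapes to infinity. This is the required contradiction. $\square$

*Proof of Theorem 1(ii).* The claim on controllers follows from Lemma 2 and Proposition 1.

Suppose that $V$ is a tame common control Lyapunov function. With $\varepsilon$ from Lemma 2, define
$$
q(x,u):=\nabla V(x)^\top\Theta_\star\Phi(x,u)+\varepsilon|\nabla V(x)|\,|\Phi(x,u)| .
$$
This function is continuous and convex in $u$. By (4), it is negative for some $u$ at each $x\ne0$. The closed intervals $\{u:q(x,u)\le0\}$ therefore have a closed graph and are lower semicontinuous in $x\neq0$. Hence their element $k(x)$ of least modulus is continuous on $\mathbb R^3\setminus\{0\}$; this is the min-norm feedback of [9]. It is also tame.

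For $\Theta\in\mathcal B_{\varepsilon/2}$, this feedback gives $\dot V\le-\frac\varepsilon2|\nabla V||\Phi|<0$ at $x\ne0$. A maximal solution that stays in $\{|x|\ge1\}$ would remain for all time in a compact set on which $\dot V$ has a negative upper bound. No such solution exists, which contradicts Proposition 1. $\square$

### 3.3 Noisy data and an oscillating controller

We first regard $x_3$ as the input of the first two equations. For $L\ge1$, let $\eta:=(L^2x_1,\ -L^2x_1-Lx_2)$. Then (5) with $d=0$ gives
$$
\dot\eta=g(\eta,x_3):=L(1+x_3^2)F(\eta,x_3)+L^{-4}\eta_1^2\,\eta,\tag{15}
$$
where $F(\eta,x_3):=(-\eta_1-\eta_2,\ \eta_1+\eta_2-x_3)$. Our choice for $x_3$ is a linear feedback with one oscillating gain:
$$
\kappa(\eta):=2\eta_2-2a\psi(\eta)\,\eta_1,\qquad
\psi(\eta):=\sin\big(100\log(1+|\eta|^2)\big),\qquad a:=10^{-5}.\tag{16}
$$

Where $\kappa$ vanishes and $\eta$ is large, the radial term of (15) dominates. A Lyapunov function must therefore decrease in the outward direction at such points. The next lemma constructs one.

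**Lemma 3.** For $L$ large enough, there are $V_0\in C^\infty(\mathbb R^2)$ and $c_1,C>0$ such that $\frac12|\eta|^2\le V_0\le2|\eta|^2$, $|\nabla V_0|\le C|\eta|$ and
$$
\nabla V_0^\top g(\eta,\kappa(\eta))\le-c_1|\eta|^2(1+|\eta|^2).
$$

*Proof.* Write $\eta=r(\cos\theta,\sin\theta)$ and $\tau:=200\log r$. A prime denotes the derivative along $F(\eta,\kappa(\eta))$. Then
$$
(\log r)'=-1+a\psi\sin2\theta\in[-\tfrac32,-\tfrac12],\qquad
\theta'=1+2a\psi\cos^2\theta\in[\tfrac12,\tfrac32].\tag{17}
$$
Let $\alpha$ be the polar angle of $(a\cos\theta,\sin\theta)$, chosen so that $|\alpha-\theta|<\pi/2$. It satisfies
$$
\frac{d\alpha}{d\theta}=\frac a{a^2\cos^2\theta+\sin^2\theta}\ge\frac{\cos^2\alpha}a .
$$
Define
$$
H(\alpha,\tau):=\sin2\alpha\cos\tau-\tfrac12\cos^2\alpha\,\sin2\tau,\qquad
\Psi:=\tfrac1{50}\big(H+4(\theta-\alpha)\big).
$$
The function $\Psi$ is smooth on $\mathbb R^2\setminus\{0\}$, and $|\Psi|\le0.16$. Moreover, $|H_\alpha|\le3$ and
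$$
H_\tau=-\sin2\alpha\sin\tau-\cos^2\alpha\cos2\tau,\qquad|H_\tau|\le3|\cos\alpha|.\tag{18}
$$
These bounds and (17) give
$$
\begin{aligned}
\Psi'&=4H_\tau(\log r)'+\tfrac1{50}\Big((H_\alpha-4)\frac{d\alpha}{d\theta}+4\Big)\theta'\\
&\le18|\cos\alpha|-1000\cos^2\alpha+0.12\le0.201 .
\end{aligned}
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ near $-\infty$ and $1$ near $+\infty$, with slope at most $0.1$ in modulus. Set $U:=\log r+\chi(\log r)\Psi$. Then
$$
U'\le-0.5+0.201+0.1\cdot1.5\cdot0.16\le-\tfrac14,\qquad|r\,\partial_rU|\le14,\tag{19}
$$
and $r\,\partial_rU=1+4H_\tau$ for large $r$.

Consider the curve $\sin\theta=a\cos\theta\sin\tau$ on the torus of $(\theta,\tau)$. On it $\tan\alpha=\sin\tau$, so (18) gives
$$
H_\tau=-\cos^2\alpha\,(2\sin^2\tau+\cos2\tau)=-\cos^2\alpha\le-\tfrac12 .
$$
Thus $\cos^2\theta\,(1+4H_\tau)\le-1/(1+a^2)$ on the curve. Now $\kappa/r=2(\sin\theta-a\psi\cos\theta)$, and $\psi-\sin\tau\to0$ as $r\to\infty$. By compactness of the torus, there are $\delta\in(0,1]$ and $r_0$ such that
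$$
r\ge r_0,\ \ |\kappa|\le\delta r\quad\Longrightarrow\quad\cos^2\theta\;r\,\partial_rU\le-\tfrac12.\tag{20}
$$
Neither $U$ nor these constants depend on $L$.

By (15) and (19),
$$
\nabla U^\top g(\eta,\kappa)\le-\tfrac L4(1+\kappa^2)+L^{-4}r^2\cos^2\theta\;r\,\partial_rU .
$$
Where the premise of (20) holds, the right side is at most $-L/4-L^{-4}r^2/2$. Elsewhere, $1+\kappa^2\ge c_0(1+r^2)$ with $c_0:=\min\{\delta^2,(1+r_0^2)^{-1}\}$. There the right side is at most $-(Lc_0/4-14L^{-4})(1+r^2)$. For large $L$, we conclude that $\nabla U^\top g(\eta,\kappa)\le-c_1(1+r^2)$ for some $c_1>0$ and all $\eta\ne0$.

Set $V_0:=e^{2U}=r^2e^{2\chi\Psi}$. It equals $r^2$ near the origin, so it is smooth, and it lies between $r^2/2$ and $2r^2$. The gradient bound holds because $\chi\Psi$ has bounded derivatives in $\theta$ and $\log r$. The decrease follows from $\nabla V_0=2V_0\nabla U$. $\square$

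*Proof of Theorem 1(iii).* Fix $L$ as in Lemma 3. Put $e:=x_3-\kappa(\eta)$ and, for a gain $K>0$,
$$
k(x):=-K(1+|x|^2)\,e,\qquad V(x):=V_0(\eta)+e^2.\tag{21}
$$
The controller is real-analytic. Since $\kappa(0)=0$ and $\nabla\kappa$ is bounded, the quantities $|x|^2$, $|\eta|^2+e^2$ and $V$ are within constant factors of each other. From (15),
$$
|g(\eta,x_3)|\le C|x|(1+|x|^2),\qquad|g(\eta,x_3)-g(\eta,\kappa)|\le C|e|(1+|x|^2),
$$
where $C$ denotes constants independent of $K$. Along the true closed loop, Lemma 3 then gives
$$
\dot V\le-c_1|\eta|^2(1+|\eta|^2)+\big(C|e||x|-2Ke^2\big)(1+|x|^2).
$$

Write $\Omega:=|x|^2(1+|x|^2)$. Since $\max\{|\eta|,|e|\}$ is at least a fixed multiple of $|x|$, there is $c_2>0$ with
$$
c_1|\eta|^2(1+|\eta|^2)+e^2(1+|x|^2)\ge2c_2\Omega .
$$
Use $C|e||x|\le c_2|x|^2+C^2e^2/(4c_2)$, and fix $K$ with $2K\ge1+C^2/(4c_2)$. For $\Phi=\Phi(x,k(x))$ and some $C_1>0$, we obtain
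$$
\nabla V^\top\Theta_\star\Phi\le-c_2\Omega,\qquad|\nabla V|\le C_1|x|,\qquad|\Phi|\le C_1|x|(1+|x|^2).\tag{22}
$$

Set $\rho_0:=c_2/(5C_1^2)$. For data with $\rho\le\rho_0$, choose
$$
\lambda(x):=\rho_0^{-1}\|\mathbf A^{-1}\|\,(1+|x|^2).
$$
Fact 2 gives $\|\Theta_{\rm c}-\Theta_\star\|\le\rho_0$. By (22), the left side of the last inequality in (2) is at most
$$
\big(-c_2+\rho_0C_1^2+\rho_0C_1^2+\tfrac14\rho_0C_1^2\big)\Omega\le-\tfrac12c_2\Omega .
$$
So (2) holds with $\ell_2:=c_2\Omega/2$ and with $\ell_1$ a small multiple of $|x|^2$. Exponential stability follows because $V$ is comparable to $|x|^2$. $\square$

## 4 Tame certificates for general polynomial systems

We return to (1) with arbitrary dimensions and regressors. Inequality (4) keeps the angle between the velocity and $-\nabla V$ uniformly below a right angle. For tame $V$, this limits the transients that any certified controller can have.

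**Theorem 2.** Let Assumption 2 hold. Let $k$ be continuous, not necessarily tame, with $k(0)=0$. If $k$ has a tame common Lyapunov function $V$, then there is $C$ such that every solution of $\dot x=\Theta_\star\Phi(x,k(x))$ satisfies
$$
\sup_{t\ge0}|x(t)|+\int_0^\infty|\Phi(x,k(x))|\,dt\le C|x(0)|.\tag{23}
$$

Under Assumption 2, the bound applies in particular to every polynomial solution of (2), whatever its degrees.

*Proof.* By Lemma 2, along a solution and away from the origin,
$$
\dot V<-\varepsilon|\nabla V||\Phi|,\qquad|\dot x|\le\|\Theta_\star\|\,|\Phi|.\tag{24}
$$
Solutions are bounded, hence defined for all $t\ge0$. A solution that reaches the origin stays there.

Fix $h>0$ with $nh\|\Theta_\star\|<\varepsilon$, and partition $[-2,2]^n$ into finitely many cubes of side at most $h$. For $s>0$, let $\mathcal A_s:=\{s\le|x|\le2s\}$. By Fact 1(c), there is a tame choice of a minimizer $p(s,v)$ of $|\nabla V|$ over $\mathcal A_s\cap V^{-1}(v)$, for each $v\in V(\mathcal A_s)$.

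Fact 1(b) provides an integer $J$ and tame functions $q_1(s),\dots,q_J(s)\in V(\mathcal A_s)$ whose removal from $V(\mathcal A_s)$ leaves at most $J$ open intervals. On each such interval $I$, the map $p(s,\cdot)$ is $C^1$, its coordinates are monotone, and $p/s$ stays in one cube. Therefore $\int_I|\partial_vp|\,dv\le nhs$.

Differentiating $V(p(s,v))=v$ and using minimality, we get $1\le|\nabla V(x)|\,|\partial_vp(s,v)|$ whenever $x\in\mathcal A_s$ and $V(x)=v\in I$. With (24) and the change of variable $v=V(x(t))$, this gives
$$
\int_{\{t:\ x(t)\in\mathcal A_s,\ V(x(t))\in I\}}|\Phi|\,dt\le\frac{nhs}\varepsilon.\tag{25}
$$
Crossing $\mathcal A_s$ takes length at least $s$. By (24), (25) and the choice of $h$, a solution cannot cross while $V$ stays in one interval $I$. During each crossing, $V$ therefore takes one of the values $q_j(s)$.

Each $q_j$ is positive, tends to $0$ as $s\to0$, and tends to $\infty$ as $s\to\infty$. By Fact 1(a), there are $0<s_0<s_1$ such that all $q_j$ are increasing on $(0,s_0]$ and on $[s_1,\infty)$.

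Let $x(0)\ne0$, and suppose that the solution reaches the norm $2^i|x(0)|$. It then crosses $\mathcal A_s$ successively for $s=2^l|x(0)|$, $l=0,\dots,i-1$. As $V$ decreases in time, each index $j$ serves at most once with $s\le s_0$ and at most once with $s\ge s_1$. Hence
$$
i\le2J+1+\log_2(s_1/s_0).
$$
This bounds $\sup_t|x(t)|$ by a fixed multiple of $|x(0)|$. Summing (25) over the intervals $I$ and over the dyadic annuli below that radius gives a geometric series, and proves (23). $\square$

Bound (23) cannot be met by some of the most familiar systems.

**Corollary 1.** Let $n\ge2$, and let the true system satisfy $\dot x_i=x_{i+1}$ for $i<n$ when $d=0$. Suppose that $Z$ contains $x_1,\dots,x_n$ and at least one monomial of degree two or more. Under Assumption 2, no continuous $k$ with $k(0)=0$ has a tame common Lyapunov function. In particular, if Assumption 1 also holds, (2) has no polynomial solution.

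*Proof.* Suppose otherwise, and let $z$ be a monomial in $Z$ of degree at least two. For $R\ge1$, take a solution from $Re_1$ and set $y^R:=x/R$. By (23), the functions $y^R$ have uniformly bounded values and total variation, and
$$
\int_0^\infty|y_1^R|\,dt\le C,\qquad\int_0^\infty|z(y^R)|\,dt\le C/R .
$$
By Helly's theorem, they converge pointwise along a sequence $R\to\infty$ to a bounded function $y$ with $y(0)=e_1$. Fatou's lemma gives $y_1\in L^1$ and $z(y)=0$ almost everywhere. Dominated convergence gives $y_i(t)=y_i(0)+\int_0^ty_{i+1}$ for $i<n$.

Let $[0,t^*)$ be the largest interval on which $y_1>0$. At almost every time in it, some $y_i$ with $i\ge2$ vanishes. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $y_n=0$ almost everywhere on $[0,t^*)$. Integrating along the chain gives $y_1\equiv1$ there. Then $t^*=\infty$, which contradicts $y_1\in L^1$. $\square$

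The corollary covers the van der Pol oscillator $\ddot y=-y+(1-y^2)\dot y+u$ and the Duffing oscillator $\ddot y=-y-y^3+u$, even when $Z$ lists only the monomials that occur. It also covers the double integrator when one nonlinear monomial is added to the linear regressors.

## 5 Discussion and interpretations

### 5.1 Data that satisfy the assumptions

The hypotheses of Theorem 1(ii) and (iii) can hold together. The linearization of (5) is controllable, and the entries of $\Phi$ are linearly independent functions. One experiment can therefore visit 20 points $(x,u)$ near the origin at which $\Phi_0$ is invertible. For $d=0$ and $\Delta=\delta I$, Assumption 2 holds for every $\delta>0$, and $\rho<\rho_0$ for small $\delta$.

Besides Assumption 1, the proofs of (ii) and (iii) use only that the coefficient matrix of (5) is interior to $\mathcal C$ and that $\rho\le\rho_0$. For the data just described, these properties survive small changes of $\Phi_0$, $X_1$ and $\Delta$. The separation thus occurs on an open set of data, which includes data with nonzero disturbances and data generated by nearby systems.

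### 5.2 Other disturbance models

Proposition 1 applies to any uncertainty set that contains a ball around $\Theta_\star$. By (22), the controller (21) stabilizes every system in $\mathcal B_{\rho_0}$. The same separation therefore holds under small instantaneous noise bounds that are satisfied strictly. In particular, it is not caused by the ellipsoidal over-approximation in [4, §4.4], and a tighter description of the consistent set cannot remove it.

### 5.3 What is left open

Theorem 1 shows that a necessary and sufficient design method for global stabilization by continuous static feedback must, in general, return controllers that are not tame. In our example, one sine of a logarithm suffices. The resulting $\rho_0$ is very small, and we have not tried to optimize it. We do not know whether three states are the fewest possible.

Our results do not exclude dynamic, time-varying or discontinuous controllers, guarantees on bounded regions, or the convergence from almost all initial states sought in [7,12]. They also rely on uncertainty in every state equation, so prior knowledge of some coefficients, as used in [12], may avoid both obstructions.

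## Appendix

### A Proof of Lemma 1

Apply Fact 1(b) in $\mathbb R^2\times\mathbb R$, and take a closed box with nonempty interior inside an open cell contained in $\mathcal U$. The continuous function that bounds the top band from below, if there is one, is bounded on this box. So, after shrinking the box and increasing $s_0$, the product of the box with $(s_0,\infty)$ lies in a single open band.

In this way we can make finitely many tame functions $C^1$ and of constant sign on that product. Since the domain of $Y$ meets the top band, it contains the product.

Let $E$ be any of the four tame functions $Y$, $\partial_{p_1}Y$, $\partial_{p_2}Y$ and $s\,\partial_sY$. By the preceding step, we may assume that $E$ is $C^1$ and that $\partial_sE$ has constant sign. Then $E/\sqrt{1+E^2}$ converges monotonically, as $s\to\infty$, to a tame function of $p$ with values in $[-1,1]$.

On a smaller closed box this limit is continuous. We may also assume that it is identically $1$, identically $-1$, or everywhere in $(-1,1)$. By Dini's theorem the convergence is uniform. Thus $E$ converges uniformly to $+\infty$, to $-\infty$, or to a continuous function.

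Because $Y$ is bounded, it has a finite limit $Y_\infty$. Integration along segments of the box excludes infinite limits for $\partial_{p_i}Y$. Uniform convergence of these derivatives then shows that $Y_\infty$ is $C^1$ and that $\nabla_pY\to\nabla Y_\infty$.

Finally, if $s\,\partial_sY$ had a nonzero limit at some $p$, then $|Y(p,s)|$ would grow at least like a multiple of $\log s$. This is impossible, so the limit is zero. We take $\mathcal U'$ to be the interior of the last box. $\square$
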